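# A Short Convergence Proof for Adaptive Random Walk Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Li and Wang (2022) gave convergence rates for coordinate-wise AdaGrad with momentum when the samples are collected by a random walk. We reprove their two main theorems, convex and nonconvex, with the same step size and iteration complexity, including the acceleration for "sparse" gradients. The proof rests on one observation: the difference between the momentum vector and the gradient sampled one mixing time later telescopes. A single summation by parts therefore handles both the momentum and the delay that the Markov chain forces on the analysis. Two short deterministic lemmas serve both theorems, and probability enters each proof once. The argument also avoids an invalid conditioning step in the original proof.

## 1. Introduction

Let $n$ agents occupy the vertices of an undirected graph, and let agent $i$ hold a function $f_i:\mathbb R^d\to\mathbb R$. Communicating only along edges, the agents wish to solve

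$$\min_{x\in\mathcal K} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal K$ is a compact convex set or all of $\mathbb R^d$. In the method of Sun, Li and Wang (2022), cited below as SLW, the iterate travels along a random walk and each visited agent updates it. An analysis has to deal with three features:

- (i) **Dependent samples.** The current agent is correlated with the current iterate, so its gradient is biased.
- (ii) **Momentum.** The update direction is an average of all earlier gradients.
- (iii) **Adaptive step sizes.** The rate should improve when the observed gradients are small. The errors caused by (i) and (ii) must therefore be measured by those gradients.

SLW treat these features through five lemmas and two separate systems of recursions. This leads to the following question:

*Is there one short argument that handles all three features, with and without convexity?*

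We give such an argument for Theorems 3.1 and 3.2 of SLW.

### 1.1. Notation

Products, powers, quotients and inequalities of vectors are taken coordinate-wise, and $\mathbb I$ is the all-ones vector. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|x\|_a^2:=\sum_j a_jx_j^2$ for $a\ge0$. The walk is $i_1,i_2,\dots$, with any initial distribution, and $\chi^k$ is the $\sigma$-algebra generated by $i_1,\dots,i_k$. The infimum of $f$ over $\mathcal K$ is $f^*$.

Constants in $\mathcal O(\cdot)$ may depend on $L,L_H,R,C,\theta,\delta$, which are introduced below. In the nonconvex case they may also depend on $d$ and $f(x^1)-f^*$. They do not depend on $n$ or on the chain. The notation $\widetilde{\mathcal O}(\cdot)$ additionally hides logarithmic factors.

### 1.2. Adaptive random walk gradient descent

**Algorithm 1** (SLW). Choose $\eta>0$, $0\le\theta<1$, $\delta>0$ and $x^1\in\mathcal K$, and set $m^0=v^0=0$. For $k=1,2,\dots$:

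1. Agent $i_k$ computes $g^k=\nabla f_{i_k}(x^k)$.
2. $m^k=\theta m^{k-1}+(1-\theta)g^k$.
3. $v^k=v^{k-1}+(g^k)^2$.
4. $z^{k+1}=x^k-\eta\, m^k/a^k$, where $a^k:=(v^k+\delta\mathbb I)^{1/2}$.
5. $x^{k+1}=\arg\min_{x\in\mathcal K}\|z^{k+1}-x\|_{a^k}^2$.
6. The triple $(x^{k+1},m^k,v^k)$ is passed to agent $i_{k+1}$.

In particular, $x^k$ and $a^k$ are $\chi^k$-measurable.

### 1.3. Comparison with existing theoretical works

Let $T$ be a mixing time. Put $u^k=x^k-x^*$ in the convex case, where $x^*$ is a minimizer, and $u^k=\nabla f(x^k)/a^k$ in the nonconvex case. The update rule controls $\sum_k\langle u^k,m^k\rangle$. To use mixing, we need to control $\sum_k\langle u^k,g^{k+T}\rangle$. The two sums are linked by

$$g^{k+T}-m^k=r^k-r^{k-1},\qquad r^k:=\frac{\theta}{1-\theta}\,m^k+g^{k+1}+\dots+g^{k+T}.\tag{2}$$

Summation by parts leaves only boundary terms and $\sum_k\langle u^k-u^{k+1},r^k\rangle$. Because $r^k$ is built from observed gradients, the usual AdaGrad sums bound this remainder without losing sparsity.

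Table 1 compares this route with that of SLW, which is the only earlier argument for these theorems that we know of.

| | SLW | This paper |
|---|---|---|
| Technical lemmas | five, split between the cases | two, shared by the cases |
| Auxiliary sequences | $A_k,B_k,C_k,\hat A_k,\hat B_k,\hat C_k$ | $r^k$ and the test vectors $u^k$ |
| Momentum and delay | separate estimates | identity (2) |
| AdaGrad summation bounds | cited | proved |

*Table 1. Ingredients of the two proofs.*

The new proof is not an abridgment of the old one. Equation (28) of SLW conditions on $x^k$ while keeping the $T$-step law of $i_k$. It would imply

$$\mathbb E\langle x^{k-T}-x^k,\nabla f_{i_k}(x^{k-T})-\nabla f(x^{k-T})\rangle\le 2RL\,\|P^T-\mathbb I\mathbb I^\top/n\|_F,$$

with $P,R,L$ as in Section 2. This inequality can fail. Take $f_1(x)=x$, $f_2(x)=-x$, $\mathcal K=[-4,4]$, $x^1=0$, $\theta=0$ and $\eta=\delta=1$. Let the walk switch agents with probability $1/4$, and take $T=8$, $k=9$. The projection is inactive, so the left side is $\sum_{j=1}^8 2^{j-9}/\sqrt{j+1}\ge1/6$. The right side is $1/32$. Our proof applies mixing only to quantities that are determined $T$ steps before the sample is drawn.

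### 1.4. More related works

**Random walk gradient descent.** Looking one mixing time ahead, as in (4) below, is the device of Duchi et al. (2012) and [Lemma 1, (Agarwal & Duchi, 2013)]. The latter paper converts regret into optimization error at a cost of order $(T/K)\sum_k\|x^{k+1}-x^k\|$. This does not give the sparse rate. Scalar gradients of size $k^{\alpha-1/2}$ produce AdaGrad steps of order $k^{-1/2}$ for every $\alpha\in(0,1/2]$.

Even (2023) analyzes non-adaptive SGD by treating the mixing time as a delay. Dorfman & Levy (2022) combine a scalar adaptive step size with multilevel batches. Alacaoglu & Lyu (2023) analyze scalar AdaGrad and heavy ball momentum as separate algorithms. None of these three results covers Algorithm 1.

**Adaptive and delayed stochastic algorithms.** Both special cases of (2) are known. For $T=0$ it is the identity behind [Lemma 1, (Alacaoglu et al., 2020)], the closest predecessor of our argument. For $\theta=0$, the vector $r^k$ is the sum of pending gradients in the error-feedback view of delays (Stich & Karimireddy, 2020).

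The weighted-distance telescoping and the square-root sum used below come from McMahan & Streeter (2010) and Duchi et al. (2011). The logarithmic sum appears in (Ward et al., 2019), and telescoping of step size differences appears in (Chen et al., 2019). The three-point inequality (16) is standard for delayed gradients. Our contribution is to combine these tools through (2).

### 1.5. Our contributions

- We give one short, self-contained argument for both main theorems of SLW, for every momentum parameter and every sparsity exponent.
- We obtain explicit bounds that hold for every step size $\eta>0$.
- We show that the theorems hold despite the failure of Equation (28) of SLW.

## 2. Assumptions

The hypotheses are those of SLW.

**Assumption 1.** *The walk is a Markov chain with transition matrix $P$ and uniform stationary distribution, and $\sigma(P):=\max\{\|P^\top y\|:\|y\|\le1,\ y^\top\mathbb I=0\}<1$.*

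For a horizon $K\ge2$, set

$$\tau:=\max\Big\{1,\frac1{\ln(1/\sigma(P))}\Big\},\qquad T:=\lceil\tau\ln(nK)\rceil,\tag{3}$$

with $\ln(1/0)=+\infty$. The matrix $P^\top$ fixes $\mathbb I$ and preserves $\mathbb I^\perp$. Hence each row of the $T$-th power of $P$ is within Euclidean distance $\sigma(P)^T\le e^{-T/\tau}$ of the uniform distribution. Its $\ell_1$ distance is therefore at most $\sqrt n\,e^{-T/\tau}\le1/K$.

Consequently, if $\phi_1,\dots,\phi_n$ are $\chi^k$-measurable and $|\phi_i|\le B$, conditioning on $\chi^k$ gives

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\phi_i\Big]\le\mathbb E\,\phi_{i_{k+T}}+\frac BK.\tag{4}$$

We use nothing else about the walk.

**Assumption 2.** *Each $f_i$ is convex, and $\mathcal K$ is convex and compact with $\|x\|\le R$ on $\mathcal K$.* In this case $L$ denotes a bound for all $\|\nabla f_i\|$ on $\mathcal K$.

**Assumption 2′.** *We have $\mathcal K=\mathbb R^d$, $f^*>-\infty$, and $\|\nabla f_i(x)\|\le L$ for all $i$ and $x$.*

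SLW presuppose a finite minimum in their notation. Their Assumption 2′ prints $\nabla f$ under a maximum over $i$, and their proof uses it as a bound on each $\nabla f_i$.

**Assumption 3.** *Each $f_i$ is differentiable, and $\nabla f_i$ is $L_H$-Lipschitz.*

This is Assumption 4 of SLW. Their bound on $|f_i|$ is not needed.

We use two textbook facts. First, a function $h$ with $L_H$-Lipschitz gradient satisfies $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac{L_H}2\|y-x\|^2$. Second, projection onto a closed convex set is nonexpansive in the inner-product norm that defines it.

## 3. Main Theory

The bounds involve the quantities

$$\rho:=T+\frac\theta{1-\theta},\qquad\kappa:=\sqrt{1+TL^2/\delta},\qquad S:=\|a^K\|_1,\qquad\Lambda:=d\ln(1+KL^2/\delta).$$

For a target accuracy $0<\epsilon\le1/4$, the step size of SLW is

$$\eta=\min\Big\{\frac{\ln(1/\sigma(P))}{\ln(1/\epsilon)},\,1\Big\}.\tag{5}$$

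### 3.1. Convex case

Sparsity is expressed by the growth condition

$$\mathbb E\|(v^K+\delta\mathbb I)^{1/2}\|_1\le CK^\alpha,\qquad0<\alpha\le\tfrac12.\tag{6}$$

**Theorem 3.1.** *Under Assumptions 1, 2 and 3, for every $\eta>0$ and every $K\ge2T$, Algorithm 1 satisfies*

$$\mathbb E\Big[f\Big(\frac1K\sum_{k=1}^Kx^k\Big)-f^*\Big]\le\Big(\frac{2R^2}\eta+\eta+2\eta\rho\sqrt\kappa+\frac{L_H\eta^2T^2}{\sqrt\delta}\Big)\frac{\mathbb ES}K+\frac{8\rho LR}K.\tag{7}$$

*In particular, under (5) and (6), the left side is $\mathcal O(\epsilon)$ with*

$$K=\widetilde{\mathcal O}\big((\tau/\epsilon)^{\frac1{1-\alpha}}\big)=\widetilde{\mathcal O}\Big(\max\Big\{[\epsilon\ln(1/\sigma(P))]^{-\frac1{1-\alpha}},\ \epsilon^{-\frac1{1-\alpha}}\Big\}\Big).$$

The second statement is Theorem 3.1 of SLW. The explicit bound also permits larger steps. With $\eta=T^{-2/3}$, it gives the error $\mathcal O(T^{2/3}K^{\alpha-1}+T/K)$, whose leading term is sublinear in the mixing time.

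### 3.2. Nonconvex case

Here the projection is the identity, and the growth condition is assumed to hold almost surely:

$$\|v^K\|_1\le CK^\nu,\qquad0<\nu\le1.\tag{8}$$

**Theorem 3.2.** *Under Assumptions 1, 2′, 3 and condition (8), for every $\eta>0$ and every $K\ge2T$, Algorithm 1 satisfies*

$$\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4\sqrt{CK^\nu+\delta}}K\,\Gamma,\tag{9}$$

*where*

$$\Gamma:=\frac{f(x^1)-f^*}\eta+\Big(\frac{\eta}2+\eta\rho\kappa+\frac{L_H\eta^2T^2}{2\sqrt\delta}\Big)L_H\Lambda+\frac{(d+3)\rho L^2}{\sqrt\delta}.$$

*In particular, under (5), the left side of (9) is $\mathcal O(\epsilon)$ with*

$$K=\widetilde{\mathcal O}\big((\tau/\epsilon)^{\frac2{2-\nu}}\big)=\widetilde{\mathcal O}\Big(\max\Big\{[\epsilon\ln(1/\sigma(P))]^{-\frac2{2-\nu}},\ \epsilon^{-\frac2{2-\nu}}\Big\}\Big).$$

The second statement is Theorem 3.2 of SLW. The factor $d$ comes from summing over coordinates. It is also needed in Equation (23) of SLW, where it is not displayed.

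## 4. Concluding Remarks

Identity (2) treats momentum as an extra delay of $\theta/(1-\theta)$ steps on top of the mixing time. Both theorems then follow from the usual one-step inequalities. Since the walk enters only through (4), bounds (7) and (9) hold for any sampling process and any integer $T\ge1$ that satisfy (4). We have not revisited the zeroth-order extension of SLW, and we do not claim that the dependence on $T$ is optimal.

## References

Agarwal, A. and Duchi, J. C. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2013.

Alacaoglu, A. and Lyu, H. Convergence of first-order methods for constrained nonconvex optimization with dependent data. In *ICML*, 2023.

Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., and Cevher, V. A new regret analysis for Adam-type algorithms. In *ICML*, 2020.

Chen, X., Liu, S., Sun, R., and Hong, M. On the convergence of a class of Adam-type algorithms for non-convex optimization. In *ICLR*, 2019.

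Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. In *ICML*, 2022.

Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

Duchi, J. C., Agarwal, A., Johansson, M., and Jordan, M. I. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.

Even, M. Stochastic gradient descent under Markovian sampling schemes. In *ICML*, 2023.

McMahan, H. B. and Streeter, M. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350; journal version in *Journal of Machine Learning Research*, 21, 2020.

Sun, T., Li, D., and Wang, B. Adaptive random walk gradient descent for decentralized optimization. In *ICML*, PMLR 162:20790–20809, 2022.

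Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *ICML*, 2019.

---

# Supplementary Materials

Write $N:=K-T$ and $\Delta^k:=x^{k+1}-x^k$, and define $r^0,\dots,r^N$ by (2). Each difference $x^{k+T}-x^k$ is a sum of $T$ steps, and each step occurs in at most $T$ such sums. By Cauchy–Schwarz,

$$\sum_{k=1}^N\|x^{k+T}-x^k\|^2\le T^2\sum_{k=1}^K\|\Delta^k\|^2.\tag{10}$$

To pass from the explicit bounds to the complexities, put $\ell:=\ln(nK/\epsilon)\ge1$. Then $T\le2\tau\ell$, and the step size (5) satisfies $\tau\le1/\eta\le\tau\ell$, so $\eta T\le2\ell$. Since $\rho=\mathcal O(T)$ and $1\le\kappa=\mathcal O(\sqrt T)$, under (5) we have

$$\eta+1/\eta+\rho+\eta\rho\kappa+\eta^2T^2=\mathcal O(\tau\ell^2).\tag{11}$$

## A. Proofs of Results in the Convex Scenario

### A.1. Technical lemmas

Both lemmas hold on every sample path, and neither uses convexity of the $f_i$. They are proved in Section C.

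**Lemma A.1.** *Fix $p\in\{1,2\}$ and let $|y|_k^2:=\sum_jy_j^2/(a^k_j)^p$. With $G_1:=2S$ and $G_2:=\Lambda$,*

$$\sum_{k=1}^K|m^k|_k^2\le G_p,\qquad\sum_{k=1}^N|r^k|_k^2\le\kappa^p\rho^2G_p.$$

**Lemma A.2.** *For any vectors $u^1,\dots,u^{N+1}$ of Euclidean norm at most $U$,*

$$\sum_{k=1}^N\langle u^k,g^{k+T}\rangle\le\sum_{k=1}^N\langle u^k,m^k\rangle+\sum_{k=1}^N\langle u^k-u^{k+1},r^k\rangle+2\rho LU.\tag{12}$$

### A.2. Proof of Theorem 3.1

Let $x^*$ minimize $f$ over $\mathcal K$. We apply the lemmas with $p=1$, $u^k=x^k-x^*$ and $U=2R$.

The projection in step 5 is nonexpansive in $\|\cdot\|_{a^k}$ and fixes both $x^k$ and $x^*$. Therefore

$$\|\Delta^k\|_{a^k}^2\le\eta^2|m^k|_k^2,\qquad\|u^{k+1}\|_{a^k}^2\le\|u^k\|_{a^k}^2-2\eta\langle u^k,m^k\rangle+\eta^2|m^k|_k^2.\tag{13}$$

Since $a^k$ is nondecreasing,

$$\sum_{k=1}^N\big(\|u^k\|_{a^k}^2-\|u^{k+1}\|_{a^k}^2\big)\le\|u^1\|^2_{a^1}+\sum_{k=2}^N\|u^k\|^2_{a^k-a^{k-1}}\le4R^2S.$$

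Summing the second inequality of (13) and using Lemma A.1 now gives

$$\sum_{k=1}^N\langle u^k,m^k\rangle\le\Big(\frac{2R^2}\eta+\eta\Big)S.\tag{14}$$

The first inequality of (13) and Lemma A.1 give $\sum_{k\le K}\|\Delta^k\|_{a^k}^2\le2\eta^2S$. By Cauchy–Schwarz and Lemma A.1 again,

$$\sum_{k=1}^N\langle u^k-u^{k+1},r^k\rangle\le\sum_{k=1}^N\|\Delta^k\|_{a^k}|r^k|_k\le2\eta\rho\sqrt\kappa\,S.\tag{15}$$

Now let $i=i_{k+T}$. Expand $f_i$ at $x^{k+T}$, bounding $f_i(x^k)$ from above by smoothness and $f_i(x^*)$ from below by convexity. Subtracting yields

$$f_i(x^k)-f_i(x^*)\le\langle u^k,g^{k+T}\rangle+\frac{L_H}2\|x^{k+T}-x^k\|^2.\tag{16}$$

By (10) and $a^k\ge\sqrt\delta\,\mathbb I$, the quadratic terms sum to at most $L_H\eta^2T^2S/\sqrt\delta$. Together with (12), (14) and (15), this gives the pathwise bound

$$\sum_{k=1}^N\big[f_{i_{k+T}}(x^k)-f_{i_{k+T}}(x^*)\big]\le\Big(\frac{2R^2}\eta+\eta+2\eta\rho\sqrt\kappa+\frac{L_H\eta^2T^2}{\sqrt\delta}\Big)S+4\rho LR.$$

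Take expectations and apply (4) with $\phi_i=f_i(x^k)-f_i(x^*)$ and $B=2LR$. This replaces $f_{i_{k+T}}$ by $f$ at a total cost of at most $2LR$. The remaining $T$ terms $f(x^k)-f^*$, for $N<k\le K$, add at most $2TLR$. Since $4\rho+2+2T\le8\rho$, dividing by $K$ and applying Jensen's inequality proves (7).

Under (5) and (6), estimate (11) shows that the right side of (7) is $\mathcal O(\tau\ell^2K^{\alpha-1})$. This is $\mathcal O(\epsilon)$ whenever $K^{1-\alpha}\ge\tau\ell^2/\epsilon$, a condition that also ensures $K\ge4\tau\ell\ge2T$. As $\ell$ is logarithmic in $K$, the least such $K$ is $\widetilde{\mathcal O}((\tau/\epsilon)^{1/(1-\alpha)})$. ∎

## B. Proofs of Results in the Nonconvex Scenario

### B.1. Proof of Theorem 3.2

We apply the same lemmas with $p=2$, $u^k=\nabla f(x^k)/a^k$ and $U=L/\sqrt\delta$. Now $\|\Delta^k\|=\eta|m^k|_k$, so Lemma A.1 gives $\sum_{k\le K}\|\Delta^k\|^2\le\eta^2\Lambda$.

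By smoothness, $f(x^{k+1})\le f(x^k)-\eta\langle u^k,m^k\rangle+\frac{L_H}2\|\Delta^k\|^2$. Summing gives

$$\sum_{k=1}^N\langle u^k,m^k\rangle\le\frac{f(x^1)-f^*}\eta+\frac{L_H\eta\Lambda}2.\tag{17}$$

Next, write

$$u^k-u^{k+1}=\frac{\nabla f(x^k)-\nabla f(x^{k+1})}{a^k}+\nabla f(x^{k+1})\Big(\frac{\mathbb I}{a^k}-\frac{\mathbb I}{a^{k+1}}\Big).$$

The vectors in the last parentheses are nonnegative, and their sum over $k$ is at most $\mathbb I/\sqrt\delta$. Also $\|r^k\|\le\rho L$, as shown in Section C.2. Cauchy–Schwarz and Lemma A.1 therefore give

$$\sum_{k=1}^N\langle u^k-u^{k+1},r^k\rangle\le L_H\sum_{k=1}^N\|\Delta^k\|\,|r^k|_k+\frac{d\rho L^2}{\sqrt\delta}\le L_H\eta\rho\kappa\Lambda+\frac{d\rho L^2}{\sqrt\delta}.\tag{18}$$

Set $q_k:=\langle u^k,\nabla f(x^k)\rangle$, and note that $q_k\ge\sqrt\delta\,\|u^k\|^2$. Assumption 3 and Young's inequality yield

$$\langle u^k,\nabla f_{i_{k+T}}(x^k)-g^{k+T}\rangle\le L_H\|u^k\|\,\|x^{k+T}-x^k\|\le\frac{q_k}2+\frac{L_H^2}{2\sqrt\delta}\|x^{k+T}-x^k\|^2.$$

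Sum over $k\le N$ and insert (10), (12), (17) and (18). By the definition of $\Gamma$, we obtain the pathwise bound

$$\sum_{k=1}^N\langle u^k,\nabla f_{i_{k+T}}(x^k)\rangle\le\frac12\sum_{k=1}^Nq_k+\Gamma-\frac{\rho L^2}{\sqrt\delta}.$$

Apply (4) with $\phi_i=\langle u^k,\nabla f_i(x^k)\rangle$ and $B=L^2/\sqrt\delta$. It shows that the expectation of the left side is at least $\sum_{k\le N}\mathbb Eq_k-L^2/\sqrt\delta$. Since $\rho\ge1$, it follows that $\sum_{k\le N}\mathbb Eq_k\le2\Gamma$. By (8) and $v^k\le v^K$, we have $q_k\ge\|\nabla f(x^k)\|^2/\sqrt{CK^\nu+\delta}$. As $N\ge K/2$, this proves (9).

Under (5), estimate (11) and $\Lambda=\mathcal O(\ell)$ show that the right side of (9) is $\mathcal O(\tau\ell^3K^{\nu/2-1})$. This is $\mathcal O(\epsilon)$ whenever $K^{1-\nu/2}\ge\tau\ell^3/\epsilon$, which again ensures $K\ge2T$. The least such $K$ is $\widetilde{\mathcal O}((\tau/\epsilon)^{2/(2-\nu)})$. ∎

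## C. Proofs of the Technical Lemmas

### C.1. Proof of Lemma A.1

For $0<s\le t$ we have $(t^2-s^2)/t\le2(t-s)$ and $(t^2-s^2)/t^2\le\ln(t^2/s^2)$. Take $s=a_j^{k-1}$ and $t=a_j^k$, so that $t^2-s^2=(g_j^k)^2$. Telescoping over $k$ and summing over $j$ gives $\sum_{k\le K}|g^k|_k^2\le G_p$.

Convexity of the squared norm and monotonicity of $a^k$ give

$$|m^k|_k^2\le\theta|m^{k-1}|_{k-1}^2+(1-\theta)|g^k|_k^2.$$

Since $m^0=0$, the sum $M:=\sum_{k\le K}|m^k|_k^2$ satisfies $M\le\theta M+(1-\theta)G_p$. Thus $M\le G_p$.

For $1\le h\le T$ we have $(a^{k+h})^2\le(a^k)^2+TL^2\mathbb I\le\kappa^2(a^k)^2$, and hence $|y|_k^2\le\kappa^p|y|_{k+h}^2$. The coefficients that define $r^k$ are nonnegative and sum to $\rho$, so convexity gives

$$|r^k|_k^2\le\rho\Big(\frac\theta{1-\theta}|m^k|_k^2+\kappa^p\sum_{h=1}^T|g^{k+h}|_{k+h}^2\Big).$$

The sum over $k\le N$ is at most $\rho\big(\frac{\theta}{1-\theta}+\kappa^pT\big)G_p\le\kappa^p\rho^2G_p$. ∎

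### C.2. Proof of Lemma A.2

Step 2 of Algorithm 1 can be written as $\frac\theta{1-\theta}(m^k-m^{k-1})=g^k-m^k$. Hence

$$r^k-r^{k-1}=(g^k-m^k)+(g^{k+T}-g^k)=g^{k+T}-m^k,$$

which is (2). Summation by parts gives

$$\sum_{k=1}^N\langle u^k,g^{k+T}-m^k\rangle=\sum_{k=1}^N\langle u^k-u^{k+1},r^k\rangle+\langle u^{N+1},r^N\rangle-\langle u^1,r^0\rangle.$$

Every $g^k$ has norm at most $L$, and by induction so does every $m^k$. Thus $\|r^k\|\le\rho L$, and each boundary term is at most $\rho LU$ in absolute value. ∎
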